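# Contrastive Functional Principal Components with Unequal Shared Variances: Sharp Identifiability and Estimation Without a Contrast Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive functional principal component analysis (CFPCA) seeks foreground-specific curves among the eigenfunctions of $C_x-\alpha C_y$. The subtraction cancels shared variation only when one factor $\alpha$ fits every shared component, and it leaves behind any structure specific to the background. We study a model that requires neither condition. The groups share an infinite orthonormal basis of curves, each with its own positive variance in each group. They also have $L$ and $J$ specific curves in general position. Let $h$ be the least number of shared components that must be deleted to make the precisions in one group an affine function of those in the other. We prove that, given $L$ and $J$, the two covariance operators determine the specific components if $h\ge\min(L,J)$. For specific curves in the Cameron–Martin space of the shared variation, this condition is also necessary. The proof yields a closed-form estimator based on the commutator $C_xC_y-C_yC_x$. It has no contrast parameter, needs no gaps between shared eigenvalues, and is root-$n$ consistent under fourth moments. For $L,J\ge1$ we find the minimax rate over classes approaching the identification boundary. For Hölder covariances and a uniform design, two noisy observations per curve give the univariate nonparametric rate.

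## Introduction

Many studies record curves from a foreground group and a background group and ask which modes of variation belong to the foreground alone. For vector data, this question motivated contrastive PCA (Abid et al. 2018) and contrastive latent variable models (Severson, Ghosh, and Ng 2019). Zhang and Li (2025) carried it to functional data with CFPCA, which diagonalizes $C_x-\alpha C_y$ for the two covariance operators. Their recovery guarantee uses $\alpha=1$ and rests on the shared variation cancelling in $C_x-C_y$. They leave open the automatic choice of $\alpha$ and of the number of components, sparse observation, and designs with more groups.

The difficulty with $\alpha$ goes beyond tuning. A treatment may amplify one shared mode and damp another, so that no scalar cancels both. The background may also have modes of its own; see the discussion of background selection in Hawke et al. (2025). It is then unclear whether the foreground-specific curves are determined by the data at all.

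Several lines of work address parts of this problem. Generalized contrastive PCA removes $\alpha$ by optimizing a variance ratio (de Oliveira et al. 2024). Contrastive ICA uses fourth cumulants and therefore needs non-Gaussian sources (Wang, Maraj, and Seigal 2024). Multi-context PCA writes several covariance matrices as weighted sums of common rank-one terms (Wang et al. 2026), and Yoon et al. (2026) estimate spiked covariances with a partially shared subspace. Common principal components allow unequal variances along shared axes (Flury 1984; Benko, Härdle, and Kneip 2009).

Our model adds group-specific low-rank terms to common principal components. If the background has no such term and has simple eigenvalues, the model is factor analysis in the background eigenbasis, whose identification is classical (Anderson and Rubin 1956). If both groups have such terms, neither covariance reveals the shared basis. We know of no identification theorem for this case.

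A small example shows the idea. Let three shared curves $s_1,s_2,s_3$ have variances $(1,2,3)$ in the background and $(3,1,2)$ in the foreground. Let the foreground also vary along $w=s_1+s_2+s_3$. For $w$ to be an eigenfunction of $C_x-\alpha C_y$ we would need $3-\alpha=1-2\alpha=2-3\alpha$, which is impossible. In $C_xC_y-C_yC_x$, however, the shared parts cancel. Its range is the plane spanned by $w$ and $C_yw$, and $w$ spans the only line in this plane that $C_y$ maps back into the plane.

Low rank of a commutator is a known tool in tensor decomposition (Strassen 1983), and Koiran (2024) uses ranges of commutators to compute commuting extensions of three or more matrices. The last step of the example resembles the shift-invariance step of ESPRIT (Roy and Kailath 1989). We use these ideas to prove the following.

* **An exact identification criterion.** With infinitely many shared components, generic specific curves are identified when $h\ge\min(L,J)$. If they lie in the Cameron–Martin space, they are identified only then (Theorem 2). Thus, when both groups have such curves, unequal variances are what makes recovery possible, and the usual case of equal or proportional variances is unidentified.
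* **A closed-form estimator.** It has no contrast parameter and tolerates approximate commutation. Under an explicit nondegeneracy condition it also selects $L$ and $J$ (Theorem 1).
* **Optimal rates** over well-specified classes, for fully observed curves (Theorem 3) and for two uniformly placed observations per curve (Theorem 4).

We also show that CFPCA is inconsistent for every $\alpha$ in a generic heterogeneous model, and that a third group generically restores identification. Throughout, the specific curves are oblique to the shared ones. Exactly orthogonal specific curves, as in the model of Zhang and Li, form a complementary case that we return to in the Discussion.

The Method section gives the model and the algorithm, and the Theory section states the results. All proofs are in the Supplement.

## Method

Let $\mathcal H$ be a real separable Hilbert space, such as $L^2[0,1]$, with orthonormal basis $(s_k)$. We observe two independent i.i.d. samples

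$$
x_i=\sum_{l=1}^{L}a_{il}w_l+\sum_k\eta_{ik}s_k,\quad i\le N,\qquad
y_j=\sum_{l=1}^{J}b_{jl}v_l+\sum_k\gamma_{jk}s_k,\quad j\le M. \tag{1}
$$

The coefficients are centered and uncorrelated. The $a_{il}$ and $b_{jl}$ have unit variance, while $\operatorname{Var}\eta_{ik}=\tau_k$ and $\operatorname{Var}\gamma_{jk}=\sigma_k$ are unknown summable sequences. We assume $L\ge1$ and $J\ge0$, and put $n=\min(N,M)$.

Write $W=[w_1,\dots,w_L]$ and $V=[v_1,\dots,v_J]$, viewed as maps into $\mathcal H$. The covariance operators are

$$
C_x=A+P,\qquad C_y=B+Q,\qquad P=WW^*,\qquad Q=VV^*, \tag{2}
$$

where $A=\sum\tau_ks_k\otimes s_k$ and $B=\sum\sigma_ks_k\otimes s_k$ commute. The targets are $P$ and its range $\mathcal W$, with orthogonal projection $\Pi_W$. The eigenfunctions of $P$ are the foreground-specific principal components.

A *decomposition of type $(L,J)$* of $(C_x,C_y)$ is any way of writing $C_x=A'+P'$ and $C_y=B'+Q'$ with four positive semidefinite operators such that $A'B'=B'A'$, $\operatorname{rank}P'\le L$ and $\operatorname{rank}Q'\le J$.

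Let $[X,Y]=XY-YX$. Since $[A,B]=0$, the commutator

$$
K=[C_x,C_y]=[P,B]+[C_x,Q]
$$

has rank at most $2(L+J)$, whatever the variances are. Algorithm 1 finds its range and then the part of that range which $C_y$ maps back into it. A superscript $+$ denotes the Moore–Penrose inverse.

**Algorithm 1: Commutator contrast**

1. **Input** compact self-adjoint estimates $\widehat C_x,\widehat C_y$ and ranks $(L,J)$.
2. Compute $\widehat K=[\widehat C_x,\widehat C_y]$. Let $\widehat\Pi$ project onto its $2(L+J)$ leading singular functions.
3. Compute $\widehat T=(I-\widehat\Pi)\widehat C_y\widehat\Pi$ on the range of $\widehat\Pi$. Let $\widehat\Pi_W$ project onto the right singular functions of its $L$ smallest singular values.
4. Let $\widehat G$ be the self-adjoint part of $\widehat\Pi_W\widehat C_y(\widehat\Pi\widehat K\widehat\Pi)^+\widehat\Pi_W$.
5. **Return** $\widehat\Pi_W$ and $\widehat P=\widehat G^+$.

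For fully observed curves the inputs are the sample covariances, and all computations take place in the span of the observed curves.

If the ranks are unknown, a *threshold version* keeps the singular values of $\widehat K$ above a level $t$ in Step 2 and those of $\widehat T$ below $t$ in Step 3.

To recover both $P$ and $Q$ with known ranks, we use a *two-pass version*. If $L\ge J$, compute $\widehat P$, and then obtain $\widehat Q$ by applying the algorithm to $(\widehat C_y,\widehat C_x-\widehat P)$ with ranks $(J,0)$. If $L<J$, exchange the two groups.

## Theory

All operator norms are spectral norms. Two smallest singular values measure the conditioning of the problem:

$$
\kappa=s_{\min}[W,\,BW,\,V,\,AV],\qquad
\delta=s_{\min}[W,\,BW,\,V,\,AV,\,B^2W,\,BV,\,BAV].
$$

Thus $\delta\le\kappa$, and $\delta>0$ means that the listed curves are linearly independent. Let $\mathcal R$ be the span of the columns of $W,BW,V,AV$.

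**Theorem 1.** *Suppose $\delta>0$.*

*(a) In model (2), $K$ has range $\mathcal R$, and*

$$
\mathcal W=\{z\in\mathcal R:\ C_yz\in\mathcal R\},\qquad P=(\Pi_WC_yK^+\Pi_W)^+. \tag{3}
$$

*Every decomposition of type $(L,J)$ has $P'=P$.*

*(b) Suppose $\|C_x\|,\|C_y\|\le1$, and allow $A,B\succeq0$ not to commute. Put*

$$
\varepsilon=\|\widehat C_x-C_x\|+\|\widehat C_y-C_y\|+\|[A,B]\|.
$$

*There are $c,C>0$, depending only on a lower bound for $\kappa$, such that $\varepsilon\le c\delta$ implies*

$$
\|\widehat\Pi_W-\Pi_W\|+\|\widehat P-P\|\le C\varepsilon/\delta .
$$

*The threshold version selects the correct ranks if $C\varepsilon<t<c\delta$.*

The bound involves no gap between shared eigenvalues. When $J=0$, neither $\kappa$ nor $\delta$ depends on $A$, so the bound is uniform over the foreground variances $\tau_k$.

We now determine when identification is possible. Define the *heterogeneity*

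$$
h=\min_{\alpha,\beta\in\mathbb R}\ \#\Big\{k:\ \frac1{\sigma_k}\ne\frac{\alpha}{\tau_k}+\beta\Big\}\ \in\{0,1,2,\dots,\infty\}. \tag{4}
$$

Call the specific curves *generic* if they are drawn once from a law under which their coordinates in the basis $(s_k)$ are independent and atomless. An example is $\sum_k\sqrt{\sigma_k}\,g_ks_k/k$ with independent standard normal $g_k$. The data are then sampled with these curves held fixed.

**Theorem 2.** *Let $\mathcal H$ be infinite dimensional, let all $\tau_k,\sigma_k$ be positive, and let the specific curves be generic. The following hold almost surely.*

*(a) If $h\ge\min(L,J)$, the decomposition of type $(L,J)$ is unique. If also $\mathbb E\|x_1\|^4$ and $\mathbb E\|y_1\|^4$ are finite, the two-pass estimator satisfies*

$$
\|\widehat P-P\|+\|\widehat Q-Q\|=O_P(n^{-1/2}),
$$

*and $\sqrt n(\widehat P-P)$ has a centered Gaussian limit when $n/N$ and $n/M$ converge. Moreover, $\delta>0$ whenever $h\ge J$.*

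*(b) If $h<\min(L,J)$ and the specific curves lie in the Cameron–Martin space $\operatorname{ran}B^{1/2}$, there is a continuum of decompositions of type $(L,J)$ with $\operatorname{ran}P'\neq\mathcal W$. For Gaussian curves they all give the same law of the data, so $\mathcal W$ is not identified.*

For example, let the shared background be Brownian motion, and let the foreground change exactly $q$ of its Karhunen–Loève variances. Then $h=q$. One changed variance suffices if either group has a single specific curve. If the foreground variances decay with a different exponent, then $h=\infty$ and all ranks are identified. If $h\ge J$ and fourth moments are finite, the threshold $t=n^{-1/4}$ selects $L$ and $J$ consistently.

The next result gives the cost of approaching the unidentified case. We use the loss

$$
\ell=\min\{1,\ \|\widehat\Pi_W-\Pi_W\|+\|\widehat P-P\|\}.
$$

**Theorem 3.** *Let $\mathcal M$ be the class of models (1) with given $(L,J)$, with $\mathbb E\|x_1\|^4,\mathbb E\|y_1\|^4\le1$, and with $\kappa\ge\kappa_0$ and $\delta\ge\delta_0$. Algorithm 1 satisfies*

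$$
\sup_{\mathcal M}\mathbb E\ell\le C(\kappa_0)\min\Big\{1,\frac1{\delta_0\sqrt n}\Big\}.
$$

*If $L,J\ge1$, $\mathcal H$ is infinite dimensional, and $\kappa_0,\delta_0$ are below a constant depending on $(L,J)$, then every estimator satisfies*

$$
\sup_{\mathcal M}\mathbb E\ell\ge c(L,J)\min\Big\{1,\frac1{\delta_0\sqrt n}\Big\},
$$

*already over the Gaussian members of $\mathcal M$.*

Now let $\mathcal H=L^2[0,1]$, and suppose each curve is observed at only two independent uniform times, with independent centered errors. Let $Z_i$ be the product of the two measurements of foreground curve $i$, taken at times $t_{i1},t_{i2}$. Fix a smoothness $\nu\ge1/2$. Let $k_m$ be the projection kernel for piecewise polynomials of degree $\lceil\nu\rceil-1$ on $m=\lfloor N^{1/(2\nu+1)}\rfloor$ equal cells. Take $\widehat C_x$ to be the self-adjoint part of

$$
\frac1N\sum_i Z_i\,k_m(t_{i1},\cdot)\otimes k_m(t_{i2},\cdot),
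$$

and define $\widehat C_y$ in the same way.

**Theorem 4.** *Consider models (1) with given $(L,J)$ such that:*

* *$\|C_x\|,\|C_y\|\le1$, $\kappa\ge\kappa_0$ and $\delta\ge\delta_0$;*
* *both covariance kernels have $\nu$-Hölder norm at most $R$ in each argument;*
* *in both groups, the product of the two measurements has conditional fourth moment at most $R$, given the times.*

*Over this class, Algorithm 1 satisfies*

$$
\mathbb E\ell\le C(\kappa_0,\nu,R)\,\delta_0^{-1}n^{-\nu/(2\nu+1)}.
$$

*Suppose $N\le M$, and suppose the class contains a Gaussian model that satisfies these inequalities strictly, has nondegenerate Gaussian errors, and has $\nu$-Hölder $w_1$. Then no estimator has worst-case risk of smaller order in $n$.*

This is the univariate rate familiar from ordinary sparse FPCA (Hall, Müller, and Wang 2006). Finally, we compare with CFPCA and consider a third group.

**Proposition 5.** *Suppose the columns of $[W,AW,BW,V]$ are linearly independent and $\widehat C_x,\widehat C_y$ are consistent in operator norm. There is $c>0$ such that, with probability tending to one, every unit eigenfunction of $\widehat C_x-\alpha\widehat C_y$, for every $\alpha\in\mathbb R$, has distance at least $c$ from $\mathcal W$. In the setting of Theorem 2, the independence holds almost surely unless $\tau_k/\sigma_k$ is eventually constant.*

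**Proposition 6.** *In the setting of Theorem 2, add an independent group with covariance $C_z=D+UU^*$. Here $D$ is diagonal in $(s_k)$ with positive summable entries, and $U$ has finitely many generic columns. Almost surely, for every value of $h$, the three covariances and the three ranks determine $P$. Under fourth moments, $P$ can be estimated at rate $n^{-1/2}$, where $n$ is the smallest sample size.*

## Discussion

The contrast parameter stands in for an unknown relation between the shared variances. When the shared curves are orthogonal and the specific curves are generic, the commutator removes that relation without estimating it. Theorem 2 shows how much heterogeneity is needed to separate two sets of specific curves. The results have four main limitations.

**Orthogonal specific curves.** A foreground curve orthogonal to all other curves in the model is a common eigenfunction with zero background variance. It does not contribute to $K$, and our method leaves it in $A$. Such curves span the positive eigenspace of $A-\alpha B$ once $\alpha$ bounds the remaining variance ratios. CFPCA can therefore be applied after $\widehat P$ and $\widehat Q$ have been subtracted.

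**Conditioning.** The constants $\kappa$ and $\delta$ may be small, especially when the variances decay quickly. Theorem 3 is sharp in $\delta_0$, but we have not optimized the dependence on $\kappa_0$. We report no numerical experiments.

**Rough curves.** Outside the Cameron–Martin space, positivity of $A$ and $B$ gives additional information. Theorem 2(b) does not cover that case.

**Finite dimension.** Theorem 1 applies in $\mathbb R^p$, and Lemma 7 below gives $\delta>0$ for almost all parameters when $p\ge3L+4J$. We do not determine the exact identification threshold for smaller $p$.

## Supplement

### Proof of Theorem 1

We first derive identities that do not use commutation. Put

$$
F=[W,\ BW,\ C_xV,\ V],\qquad
\Omega=\begin{pmatrix}0&I_L\\-I_L&0\end{pmatrix}\oplus\begin{pmatrix}0&I_J\\-I_J&0\end{pmatrix},\qquad K_0=F\Omega F^*.
$$

Expanding gives $K_0=[P,B]+[C_x,Q]$, so

$$
[C_x,C_y]=[A,B]+K_0. \tag{5}
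$$

Since $C_xV=AV+W(W^*V)$, the map $F$ is injective with range $\mathcal R$. Hence $K_0$ has range $\mathcal R$, and

$$
K_0^+=(F^+)^*\Omega^{-1}F^+,\qquad F^*K_0^+F=\Omega^{-1}.
$$

Two blocks of the last identity read $(BW)^*K_0^+W=I_L$ and $V^*K_0^+W=0$. As $C_y=B+VV^*$, they give $W^*C_yK_0^+W=I_L$. Therefore

$$
\Pi_WC_yK_0^+\Pi_W=W(W^*W)^{-2}W^*=P^+. \tag{6}
$$

This derivation used only the injectivity of $F$.

Let $\Pi$ project onto $\mathcal R$, and put $T=(I-\Pi)C_y\Pi$. For $z=Wa+BWb+Vc+AVd$,

$$
Tz=(I-\Pi)(B^2Wb+BVc+BAVd),\qquad\text{so}\qquad \|Tz\|\ge\delta\,\|(b,c,d)\|. \tag{7}
$$

Thus the kernel of $T$ in $\mathcal R$ is exactly $\mathcal W$.

**Part (a).** Here $K=K_0$, so (3) follows from (6) and (7).

Take another decomposition, and write $P'=W'W'^*$ and $Q'=V'V'^*$ with $L$ and $J$ columns, possibly zero. By (5), $K=F'\Omega F'^*$. Since $K$ has rank $2(L+J)$, the map $F'$ is injective with range $\mathcal R$. The columns of $W'$ and of $C_yW'=B'W'+V'(V'^*W')$ lie in this range. Hence $\operatorname{ran}W'\subset\mathcal W$, with equality by dimension. Identity (6) for the second decomposition now gives $P'=P$.

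**Part (b).** Constants depend only on the lower bound for $\kappa$. The operators $A,B,W,V$ have norm at most one, so $\delta\le\kappa\le1$.

The columns defining $\kappa$ are obtained from $F$ by a change of basis of norm at most $2$. Thus $s_{\min}(F)\ge\kappa/2$, and the nonzero singular values of $K_0$ are at least $\kappa^2/4$. By (5), $\|\widehat K-K_0\|\le3\varepsilon$ when $\varepsilon\le1$.

The operators $iK_0$ and $i\widehat K$ are self-adjoint on the complexification of $\mathcal H$. Cauchy's formula on contours around the nonzero spectrum of $iK_0$ gives, for small enough $\varepsilon$,

$$
\|\widehat\Pi-\Pi\|+\|(\widehat\Pi\widehat K\widehat\Pi)^+-K_0^+\|\le C\varepsilon. \tag{8}
$$

In particular $\|\widehat T-T\|\le C\varepsilon$.

For $z\in\mathcal R$ written as in (7), $\operatorname{dist}(z,\mathcal W)\le\sqrt3\,\|(b,c,d)\|$. So $T$ has rank $2(L+J)-L$, and its nonzero singular values are at least $\delta/\sqrt3$. By Weyl's inequality, $\widehat T$ restricted to $\operatorname{ran}\widehat\Pi$ has $L$ singular values at most $C\varepsilon$, and the others are at least $\delta/\sqrt3-C\varepsilon$. Together with Weyl's inequality for $\widehat K$, this proves the claim about thresholds.

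A unit vector $z\in\operatorname{ran}\widehat\Pi_W$ satisfies $\|Tz\|\le C\varepsilon$ and $\|z-\Pi z\|\le C\varepsilon$. Hence $\operatorname{dist}(z,\mathcal W)\le C\varepsilon/\delta$. The two subspaces have equal dimension, so

$$
\|\widehat\Pi_W-\Pi_W\|\le C\varepsilon/\delta.
$$

By (6) and (8), also $\|\widehat G-P^+\|\le C\varepsilon/\delta$.

Since $\|P\|\le1$, we have $P^++I-\Pi_W\succeq I$. For $\varepsilon\le c\delta$ it follows that $\widehat G+I-\widehat\Pi_W\succeq I/2$, and

$$
\widehat P=(\widehat G+I-\widehat\Pi_W)^{-1}-(I-\widehat\Pi_W). \tag{9}
$$

The same formula holds without hats, with $P^+$ in place of $\widehat G$. The resolvent identity gives $\|\widehat P-P\|\le C\varepsilon/\delta$. ∎

### A genericity lemma

Identify curves with their coordinate sequences in $(s_k)$. A bounded sequence $g$ acts on a curve $z$ by coordinatewise multiplication, written $gz$.

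**Lemma 7.** *Let $E$ be a fixed finite-dimensional subspace, let $z_1,\dots,z_q$ be generic, and let $\mathcal F_1,\dots,\mathcal F_q$ be finite families of bounded sequences. Suppose there are disjoint finite index sets $I_0,\dots,I_q$ such that restriction to $I_0$ is injective on $E$, and $\mathcal F_i$ is linearly independent on $I_i$ for each $i\ge1$. Then the curves $gz_i$, $g\in\mathcal F_i$, are almost surely linearly independent modulo $E$.*

*Proof.* Shrink the sets so that $|I_0|=\dim E$ and $|I_i|=|\mathcal F_i|$. Form a square matrix whose columns are a basis of $E$ and the curves $gz_i$, restricted to the union of the index sets. Its determinant is a polynomial in finitely many coordinates of the $z_i$. At $z_i=\mathbf 1_{I_i}$ the matrix is block triangular with nonsingular diagonal blocks, so the polynomial is nonzero. A nonzero polynomial in independent atomless variables vanishes with probability zero. ∎

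If a family is linearly independent on every cofinite index set, its set $I_i$ can be chosen to avoid any finitely many indices already used. In the setting of Theorem 2 this applies to $\{1,\sigma,\sigma^2\}$ and $\{1,\tau,\tau^2\}$, because positive sequences tending to zero take infinitely many values.

### Proof of Theorem 2

The relation in (4) can be written as $\tau_k=\alpha\sigma_k+\beta\tau_k\sigma_k$. If it holds for all but finitely many $k$, then $\alpha>0$, since $\sigma_k\to0$. At each index where it holds,

$$
\tau_k=\varphi(\sigma_k),\qquad \varphi(x)=\frac{\alpha x}{1-\beta x},\qquad 1-\beta\sigma_k>0. \tag{10}
$$

**Part (a).** We first show that $h\ge J$ implies $\delta>0$. Apply Lemma 7 with the family $\{1,\sigma,\sigma^2\}$ for each $w_l$ and $\{1,\tau,\sigma,\tau\sigma\}$ for each $v_l$. It suffices to find $J$ disjoint finite sets on which the second family is independent. Consider a relation

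$$
a+b\tau_k+c\sigma_k+d\tau_k\sigma_k=0. \tag{11}
$$

*Case $h=\infty$.* Suppose (11) holds on a cofinite set. Letting $k\to\infty$ gives $a=0$. If $b\neq0$, then (11) would make $h$ finite, so $b=0$. Dividing by $\sigma_k$ and letting $k\to\infty$ gives $c=0$, and then $d=0$. The family is therefore independent on every cofinite set.

*Case $J\le h<\infty$.* Fix $(\alpha,\beta)$ attaining (4). Choose $J$ disjoint quadruples, each consisting of one exceptional index and three nonexceptional indices with distinct values of $\sigma_k$. Suppose (11) holds on such a quadruple. By (10), the polynomial

$$
(a+cx)(1-\beta x)+\alpha x(b+dx)
$$

has degree at most two and three distinct roots, so it vanishes. This gives $a=0$, $c=-\alpha b$ and $d=-\beta b$. At the exceptional index, (11) becomes $b(\tau_k-\alpha\sigma_k-\beta\tau_k\sigma_k)=0$, which forces $b=0$.

Hence $\delta>0$ almost surely when $h\ge J$.

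Now suppose $L\ge J$, so that the hypothesis reads $h\ge J$. Theorem 1(a) determines $P$, and hence $A$. If $J\ge1$, the pair $(C_y,A)$ has a decomposition of type $(J,0)$, and $[V,AV,A^2V]$ is almost surely injective by Lemma 7. Theorem 1(a) then determines $Q$. The case $L<J$ follows by exchanging the groups, which leaves $h$ unchanged.

Under fourth moments, the sample covariances are root-$n$ consistent and asymptotically Gaussian in Hilbert–Schmidt norm. After rescaling, two applications of Theorem 1(b) give the stated rate.

Near the true covariances, each step of Algorithm 1 is Fréchet differentiable:

* the operators in (8) are contour integrals of resolvents;
* $\widehat\Pi_W$ is the spectral projection of $\widehat T^*\widehat T+I-\widehat\Pi$ for an isolated cluster at zero;
* $\widehat P$ is given by (9).

The delta method gives the Gaussian limit.

**Part (b).** Fix $(\alpha,\beta)$ attaining (4). Let $\mathcal H_0$ be the span of the $h$ exceptional basis curves, and let $\mathcal H_1=\mathcal H_0^\perp$. Since $L,J>h$, there are unit vectors $a,c$ such that $w=Wa$ and $v=Vc$ lie in $\mathcal H_1$. Write

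$$
P=P_1+w\otimes w,\qquad Q=Q_1+v\otimes v,
$$

where $P_1,Q_1\succeq0$ have ranks at most $L-1$ and $J-1$. We change the operators only on $\mathcal H_1$, where $A=\varphi(B)$.

On $\mathcal H_1$, the operator $R=(I-\beta B)^{-1}$ is positive, bounded and boundedly invertible. Extend it by the identity on $\mathcal H_0$. By Lemma 7, the columns of $W$ and $RV$ are almost surely independent. In particular, $Rv\notin\mathcal W$.

Put $Z=[\alpha^{-1/2}R^{-1}w,\ v]$, which is therefore injective. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. For $q=(t,y)^\top$ near $(0,1)^\top$, define

$$
E=e_2e_2^\top-qq^\top,\qquad B'=B+ZEZ^*,\qquad Q'=Q_1+(Zq)\otimes(Zq).
$$

Then $B'+Q'=C_y$. Both columns of $Z$ lie in $\operatorname{ran}B^{1/2}$, so $ZEZ^*\succeq-B/2$ for small $E$. Hence $B'\succeq0$.

Let $A'=\varphi(B')$ on $\mathcal H_1$ and $A'=A$ on $\mathcal H_0$. For small $E$, this operator is positive semidefinite and commutes with $B'$. The Woodbury identity gives

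$$
A'-A=\alpha RZ\widetilde EZ^*R,\qquad \widetilde E=(I-\beta EZ^*RZ)^{-1}E=E+O(\|E\|^2),
$$

where $\widetilde E$ is symmetric. Since $w=\sqrt\alpha\,RZe_1$,

$$
P':=C_x-A'=P_1+\alpha RZ\,(e_1e_1^\top-\widetilde E)\,Z^*R.
$$

It remains to make the middle matrix positive semidefinite of rank one. Its determinant is a smooth function of $(t,y)$ equal to

$$
2(y-1)+O\big(t^2+(y-1)^2\big).
$$

By the implicit function theorem, it vanishes along a curve $y(t)=1+O(t^2)$. Along this curve the trace is close to one and the off-diagonal entry is $t+O(t^2)$. Therefore

$$
e_1e_1^\top-\widetilde E=\tilde q\tilde q^\top,\qquad \tilde q=(1,t)^\top+O(t^2).
$$

Consequently

$$
P'=P_1+w_t\otimes w_t,\qquad w_t=w+t\sqrt\alpha\,Rv+O(t^2).
$$

Thus $(A',B',P',Q')$ is a decomposition of type $(L,J)$. For small $t\ne0$, the curve $w_t$ lies in $\operatorname{ran}P'$ but not in $\mathcal W$. Distinct small values of $t$ give distinct $Q'$, because $Z$ is injective. Finally, centered Gaussian laws are determined by their covariances. ∎

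### Proof of Theorem 3

The moment bounds give $\|C_x\|,\|C_y\|\le1$ and $\mathbb E\varepsilon\le N^{-1/2}+M^{-1/2}$. Theorem 1(b) gives $\ell\le C\varepsilon/\delta_0$ when $\varepsilon\le c\delta_0$. Since $\ell\le1$, the same bound holds for all $\varepsilon$ after enlarging $C$. This proves the upper bound.

For the lower bound, work in a subspace of dimension $4(L+J)$. Let $S$ be diagonal with distinct positive entries, and let each column of $W$ and $V$ be a multiple of the indicator of its own four coordinates. By the Vandermonde determinant, the columns of $S^iW$ and $S^iV$, $0\le i\le3$, are independent. Scale everything so that the Gaussian models below satisfy the moment bounds.

Obtain $W_t,V_t$ by replacing the first columns with

$$
w_1\cosh t+v_1\sinh t\qquad\text{and}\qquad v_1\cosh t+w_1\sinh t.
$$

With $P_t=W_tW_t^*$ and $Q_t=V_tV_t^*$, we have $P_t-P_0=Q_t-Q_0$. Put $S_t=S+P_0-P_t$, which is positive definite for small $t$. For small $\eta>0$, take

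$$
(A_t,B_t)=\begin{cases}(S_t+\eta S_t^3,\ S_t)&\text{if }N\le M,\\ (S_t,\ S_t+\eta S_t^3)&\text{if }N>M.\end{cases}
$$

These operators commute. The covariance of the group with the larger sample does not depend on $t$. The covariance of the other group depends on $t$ only through $\eta S_t^3$. Hence the Kullback–Leibler divergence between the Gaussian data laws at $t$ and at $0$ is at most $Cn\eta^2t^2$. The projections onto $\operatorname{ran}W_t$ and $\operatorname{ran}W_0$ differ in norm by at least $c|t|$.

We check that these models belong to $\mathcal M$. As $(t,\eta)\to0$, the matrix defining $\kappa$ tends to the injective matrix $[W,SW,V,SV]$. In the matrix defining $\delta$, replace the block $A_tV_t$ by

$$
(A_t-B_t)V_t/\eta=\pm S_t^3V_t.
$$

This is a change of basis of norm $O(1/\eta)$. The resulting matrix tends to

$$
[W,\ SW,\ V,\ \pm S^3V,\ S^2W,\ SV,\ S^2V],
$$

which is injective. Therefore $\kappa\ge c_1$ and $\delta\ge c_1\eta$ for all small $t$ and $\eta$.

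Take $\eta=\delta_0/c_1$ and $t=c_2\min\{1,(\eta\sqrt n)^{-1}\}$ with $c_2$ small. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) completes the proof. ∎

### Proof of Theorem 4

**Upper bound.** By Theorem 1(b), it suffices to prove $\mathbb E\|\widehat C_x-C_x\|\le CN^{-\nu/(2\nu+1)}$. The background is treated identically.

Let $\Pi_m$ be the projection with kernel $k_m$. Then $\mathbb E\widehat C_x=\Pi_mC_x\Pi_m$, and Taylor approximation of the covariance kernel gives

$$
\|C_x-\Pi_mC_x\Pi_m\|\le2\|(I-\Pi_m)C_x\|\le Cm^{-\nu}.
$$

Use the orthonormal Legendre basis $\phi_{jq}$ on the cells $I_j$, so that $|\phi_{jq}|\le C\sqrt m$. There are boundedly many pairs of degrees $(q,q')$. By symmetrization, it suffices to bound, for each pair, the $m\times m$ matrix

$$
X_{jk}=\frac1N\sum_i\xi_iZ_i\phi_{jq}(t_{i1})\phi_{kq'}(t_{i2}),
$$

where the $\xi_i$ are independent random signs.

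Each observation contributes to one entry. Given the data, the entries are therefore independent and centered. Their variances are at most $C(m/N)^2S_{jk}$, where

$$
S_{jk}=\sum_iZ_i^2\,\mathbf 1\{t_{i1}\in I_j,\ t_{i2}\in I_k\},
$$

and their fourth moments are at most three times the squared variances.

Latała (2005) proves that a matrix with independent centered entries satisfies

$$
\mathbb E\|X\|\le C\Big[\max_j\Big(\sum_k\mathbb EX_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\mathbb EX_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}\mathbb EX_{jk}^4\Big)^{1/4}\Big].
$$

We apply this conditionally on the data. Bounding a maximum of centered variables by their Euclidean norm, the moment assumption gives

$$
\mathbb E\max_j\sum_kS_{jk}\le C\Big(\frac Nm+\sqrt N\Big),\qquad
\mathbb E\sum_{j,k}S_{jk}^2\le C\Big(\frac{N^2}{m^2}+N\Big).
$$

Column sums obey the first bound as well. Since $\nu\ge1/2$, we have $m^2\le N$, and hence $\mathbb E\|X\|\le C\sqrt{m/N}$. Adding the bias proves the upper bound.

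**Lower bound.** Start from the stated Gaussian model, and keep $A$, $B$, $V$ and $w_2,\dots,w_L$ fixed. Let $\psi\neq0$ be smooth, supported in $(0,1)$, with integral zero. Replace $w_1$ by $w_1+g_\omega$, where

$$
g_\omega(t)=c_0m^{-\nu}\sum_{j=0}^{m-1}\omega_j\psi(mt-j),\qquad\omega\in\{0,1\}^m.
$$

For small $c_0$ these models remain in the class, because the original inequalities are strict.

The errors keep the $2\times2$ covariance of each pair of measurements bounded below. So the Kullback–Leibler divergence from the original model is at most

$$
CN\|g_\omega\|^2\le Cc_0^2m.
$$

The Varshamov–Gilbert lemma supplies at least $2^{m/8}$ vectors $\omega$ with pairwise distances $\|g_\omega-g_{\omega'}\|\ge cc_0m^{-\nu}$.

These differences are orthogonal to functions that are constant on each cell. The perturbed spaces $\mathcal W_\omega$ are uniformly within $o(1)$ of such functions. Hence

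$$
\operatorname{dist}(w_1+g_{\omega'},\mathcal W_\omega)=\operatorname{dist}(g_{\omega'}-g_\omega,\mathcal W_\omega)\ge(1-o(1))\|g_\omega-g_{\omega'}\|.
$$

The projections onto the spaces $\mathcal W_\omega$ are thus separated by $cc_0m^{-\nu}$. For small $c_0$, Fano's inequality (Tsybakov 2009, Chapter 2) gives a lower bound of order $m^{-\nu}\asymp n^{-\nu/(2\nu+1)}$. ∎

### Proof of Proposition 5

By linear independence, there is $c_1>0$ such that, for all $u\in\mathcal W$ and $\alpha\in\mathbb R$,

$$
\operatorname{dist}\big((C_x-\alpha C_y)u,\mathcal W\big)\ge\operatorname{dist}\big(Au-\alpha Bu,\operatorname{ran}[W,V]\big)\ge c_1(1+|\alpha|)\|u\|.
$$

With probability tending to one, simultaneously for all $\alpha$, the operator $X=\widehat C_x-\alpha\widehat C_y$ satisfies the resulting bound with $c_1/2$, and $\|X\|\le C(1+|\alpha|)$.

Let $Xz=\lambda z$ with $\|z\|=1$, and write $z=u+e$ with $u=\Pi_Wz$. Then

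$$
(I-\Pi_W)Xu=\lambda e-(I-\Pi_W)Xe.
$$

It follows that $c_1\|u\|/2\le2C\|e\|$, which bounds $\|e\|$ away from zero.

For the last assertion, a nontrivial relation among $\{1,\tau,\sigma\}$ on a cofinite set has zero constant term. It therefore makes $\tau_k/\sigma_k$ eventually constant. If there is no such relation, Lemma 7 applies. ∎

### Proof of Proposition 6

By Lemma 7, $[W,BW,B^2W]$ and $[W,DW]$ are almost surely injective. Conditionally on $W$, the same lemma shows that the columns of $V,AV,U,AU$ are independent modulo $\operatorname{ran}[W,BW,B^2W,DW]$. By (5), the commutators $[C_x,C_y]$ and $[C_x,C_z]$ therefore have the largest ranks that the model allows. Their ranges are

$$
\mathcal R=\operatorname{ran}[W,BW,V,AV],\qquad \mathcal R'=\operatorname{ran}[W,DW,U,AU].
$$

Independence shows that every $z\in\mathcal R\cap\mathcal R'$ has the form $Wa+BWb$. If also $C_yz\in\mathcal R$, then $B^2Wb\in\mathcal R$, which forces $b=0$. Hence

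$$
\mathcal W=\{z\in\mathcal R\cap\mathcal R':\ C_yz\in\mathcal R\}.
$$

As in Theorem 1(a), the foreground-specific space of any other decomposition with the same ranks has dimension $L$ and lies in this set. Identity (6) then determines $P$.

For estimation, let $\Pi'$ project onto $\mathcal R'$, and estimate it from $[\widehat C_x,\widehat C_z]$ as in Step 2. In Step 3, replace $T$ by

$$
z\mapsto\big(Tz,\ (I-\Pi')\Pi z\big).
$$

The kernel of this map in $\mathcal R$ is $\mathcal W$, and by (8) its plug-in estimate has error $O_P(n^{-1/2})$. The proof of Theorem 1(b) now applies, with the smallest nonzero singular value of this map in place of $\delta/\sqrt3$. ∎
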